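# A NOISE-STABLE LOWER BOUND FOR THE CONVERGENCE OF MULTILAYER TENSOR FACTORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor recommender systems are often trained by blockwise minimization of a ridge-penalized criterion. The general guarantee after $s$ iterations is an error of order $s^{-a}$, with $a$ exponentially small in the number of parameters. We show that a small amount of noise does not remove this worst case in the multilayer model of Bi, Qu and Shen. For one fixed rank and all large even $n$, we design an $n\times n\times n$ model tensor and a pattern that observes at least 99% of its entries. After every perturbation of the data of a certain inverse-polynomial size, the global minimizers are isolated and satisfy Kruskal's condition. Yet from an open set of initial points near each minimizer, the two-step algorithm converges no faster than $s^{-2^{-cn}}$. This matches the general guarantee up to the value of $c$. In a second design, the global minimizers form tori of dimension proportional to $n$ after every such perturbation. Both missing patterns are constructed rather than random.

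## 1. Introduction

Context-aware recommender systems store utilities in a partially observed tensor indexed by users, items and contexts. Bi, Qu and Shen [4], abbreviated below as BQS, predict the missing utilities by a Canonical Polyadic model with two layers. Each subject has its own latent factor and shares a nested factor with its subgroup. The factors minimize a ridge-penalized squared loss, and are computed by a two-step version of maximum block improvement [7].

Two results of BQS describe the solutions of this problem. Their Proposition 4.1 asserts that, under Kruskal's condition, the penalty makes the minimizer almost surely unique up to permutation. Their Proposition 4.3 asserts linear convergence near every strict local minimizer.

Linear convergence of maximum block improvement is known when the Hessian is positive definite [14]. Without that assumption, Łojasiewicz's gradient inequality gives a sublinear rate [1, 2], whose explicit exponent is exponentially small in the dimension [8]. Sublinear convergence does occur for specially chosen tensors [10], and worst-case exponents have also been studied for deep matrix factorization [9].

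However, a specially chosen tensor says little about noisy data. Hu and Li [11] prove that the higher-order power method converges linearly for almost every tensor. Hu and Ye [12] prove generic linear convergence for a class of nonlinear least squares problems that includes partially orthogonal tensor approximation. It is therefore natural to expect that both assertions of BQS hold for almost all data, at least if finitely many sign changes are allowed.

In this paper, we show that neither does, and we determine the order of the worst convergence exponent that survives noise. We work with third-order tensors of size $n$ in each mode, subgroups of size two, and a rank that is a large absolute constant.

First, we construct a missing pattern and a ball of data, of radius $n^{-C}$, on which all global minimizers are isolated but extremely degenerate. From suitable initial points, the algorithm needs $2^{2^{cn}}$ iterations to reduce its distance to the minimizer by a constant factor. The corresponding exponent $2^{-cn}$ is optimal up to the value of $c$. To our knowledge, sublinear convergence on an open set of data was not previously known for ridge-penalized tensor completion.

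Second, we construct a pattern and a ball of data on which the minimizers form a set of dimension at least $cn$ and disagree on missing utilities. In both constructions, the center of the ball follows the model exactly, and every minimizer satisfies Kruskal's condition.

Several ingredients are familiar. Repeated squaring is the classical source of large Łojasiewicz exponents [13]. Polynomial systems have been encoded in exact completion problems [15], and ridge penalties on products are known to act like sparsity penalties [3]. The difficulty here is that every observation is perturbed independently, so no exact coefficient can be written into the data. Our device is a path of observed entries that forces two residuals to be exactly equal. The equality comes from an identity valid for all invertible affine maps of the line, and so it does not depend on the observed values.

Section 2 describes the model and the algorithm. Section 3 gives the construction, and Section 4 states the results. Section 5 discusses their scope. Proofs are in the Appendix.

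## 2. Preparations

### 2.1. Notation and the Multilayer Model

A *subject* is an index in one of the three modes, and an *entry* $e$ consists of one subject from each mode. Let $\Omega$ be the set of observed entries and $y\in\mathbb R^\Omega$ the data.

Subject $i$ has the factor $\mathbf b_i=\mathbf p_i+\mathbf q_i\in\mathbb R^r$, where $\mathbf q_i$ is constant on each subgroup. These vectors are the rows of $B=P+Q$. The prediction and the criterion are

$$
\hat y_e=\sum_{j=1}^r\prod_{i\in e}b_{ij},\qquad
L=\sum_{e\in\Omega}(y_e-\hat y_e)^2+\lambda\big(\|P\|_F^2+\|Q\|_F^2\big).
\tag{2.1}
$$

We collect the latent factors and the distinct nested factors in $x\in\mathbb R^N$, where $N\le 6rn$. Throughout, $\lambda>0$ is fixed, so $L$ is coercive and attains its minimum $L^*$.

A *model tensor* is a tensor of the form $\hat y(x)$. Kruskal's condition requires the Kruskal ranks of the three factor matrices to sum to at least $2r+2$. It holds if $r\ge2$ and all three have full column rank.

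We write $a\lesssim b$ if $a\le n^Cb$ for a constant $C$ independent of $n$, and $a\asymp b$ if also $b\lesssim a$. **These two symbols hide polynomial factors.** Norms are Euclidean.

### 2.2. The Two-Step Algorithm

An iteration of Algorithm 1 of BQS minimizes $L$ over the latent factors of each mode separately, and keeps the best of the three updates. Starting from the result, it does the same for the nested factors. Let $x_s$ be the iterates when the stopping rule is omitted. We use only the following property.

**Lemma 1.** *There is $\Lambda<\infty$ such that, for all $s$,*

$$
L(x_s)-L(x_{s+1})\ge\Lambda^{-1}\big(\|\nabla L(x_s)\|^2+\|x_{s+1}-x_s\|^2\big).
\tag{2.2}
$$

*If $r$ is fixed and $\|y\|,\|x_0\|\lesssim1$, then we may take $\Lambda\lesssim1$.*

## 3. A Noise-Stable Construction

The first column of $B$ will carry a system of bilinear equations. The other columns will make the coefficients of this system insensitive to the data.

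### 3.1. Bilinear Systems

A *system* has finitely many *cells* $g$. Each cell has a unit vector $\theta_g$ of dimension at most three, with coordinates indexed from zero. Some ordered pairs $(g,g')$ of distinct cells carry one form $f_{gg'}$, which is either

$$
f(\mathbf u,\mathbf v)=u_\mu v_\nu-u_{\mu'}v_{\nu'}\quad(\mu\ne\mu',\ \nu\ne\nu'),
\qquad\text{or}\qquad f(\mathbf u,\mathbf v)=u_\mu v_\nu .
$$

Let $Z$ be the set of $\theta=(\theta_g)$ at which all the $f_{gg'}(\theta_g,\theta_{g'})$ vanish. The system is *admissible* if:

- $Z$ is nonempty;
- each cell occurs in at most three forms;
- each cell of dimension at least two is the first argument of some binomial form.

To each form we attach a vector-valued bilinear map $M$. For a binomial, its coordinates are $u_\mu v_{\nu'}+u_{\mu'}v_\nu$ and the products $u_av_b$ with $(a,b)\notin\{\mu,\mu'\}\times\{\nu,\nu'\}$. For a monomial, its coordinates are all the other products. In both cases,

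$$
\|M(\mathbf u,\mathbf v)\|^2+f(\mathbf u,\mathbf v)^2=\|\mathbf u\|^2\|\mathbf v\|^2.
\tag{3.1}
$$

### 3.2. Main Entries

Fix an admissible system. The *main subjects* are as follows. Mode 1 has a subject $o_g$ for each cell and a subject $W_{gg'l}$ for each coordinate $l$ of $M_{gg'}$. Modes 2 and 3 have subjects $U_{g\mu}$ and $V_{g\mu}$, respectively, for each coordinate of each cell.

The set $E_g$ of *main entries* of cell $g$ consists of:

- the *pair entries* $(o_g,U_{g\mu},V_{g\mu})$;
- an entry $(W_{gg'l},U_{g\mu},V_{g'\nu})$ for each product $u_\mu v_\nu$ in coordinate $l$ of a map $M_{gg'}$.

Two main entries share at most one subject.

Call two entries of $E_g$ adjacent if they share a subject other than $o_g$. This graph is connected. Indeed, entries with the same $U_{g\mu}$ are adjacent. The two-term coordinate of a binomial's map joins two values of $\mu$ through a subject $W$, and any third value is joined to them through a subject $V$. Choose a spanning tree of the graph.

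### 3.3. Wires

Let $e,e'$ be neighbors in the spanning tree, with common subject $h$. Add eight new subjects in the mode of $h$, and arrange them in four triangles that meet only at $h$. Let $A_1,\dots,A_4$ be the loops around these triangles. With $[A,A']=AA'A^{-1}A'^{-1}$, the word

$$
\big[[A_1,A_2],[A_3,A_4]\big]
\tag{3.2}
$$

describes a closed walk $h=h_0,h_1,\dots,h_{48}=h$. It visits the triangles in the order $1212\,3434\,2121\,4343$.

Write $e=\{h,z_0,z_1\}$ and $e'=\{h,z_{48},z_{49}\}$, with $z_0$ and $z_{48}$ in the same mode. At most one of the two is a pair entry. If one is, call it $e$ and take $z_0=o_g$. Add new subjects $z_2,\dots,z_{47}$ so that the modes of the $z_l$ alternate. The *wire* from $e$ to $e'$ consists of the entries

$$
e_l=\{h_l,z_l,z_{l+1}\},\qquad 0\le l\le48.
$$

The main entries and the wires together form the *circuit*.

The pair $\{e_{l-1},e_l\}$ is a *link*. It has *center* $z_l$, *leaves* $z_{l-1},z_{l+1}$, and *hubs* $h_{l-1},h_l$. The entries of $E_g$ and of its wires are the vertices of a tree $T_g$ whose edges are the links. Since 48 is even, $E_g$ lies on one side of the bipartition of $T_g$.

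Each of the twelve triangle sides of a wire is used by four links. The hubs, centers and leaves of these four links form a *piece*. Two pieces *conflict* if two equal or intersecting circuit entries meet one piece each.

Pieces have bounded size, and each subject lies in a bounded number of circuit entries. Greedy coloring therefore assigns the pieces to columns $2,\dots,r$ with no conflict within a column, where **$r$ is an absolute constant**.

In column $j\ge2$, the subjects of its pieces are *active*, and their hubs are the hubs of that column. In column 1, the main subjects are active and the hubs are the $o_g$.

**Lemma 2.** *The following hold in each column.*

*(a) The main entries (for column 1) or the entries of its links (for the other columns) have three active subjects. Every other circuit entry has at most one.*

*(b) No entry contains two hubs, and distinct links share no center or leaf.*

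*(c) Among the entries whose only active subject is a hub, no two share an inactive subject. Column 1 has no such entry.*

### 3.4. Anchors, Subgroups and Data

For each column $j$, add subjects $\alpha_j,\alpha_j'$ in mode 1, $\beta_j$ in mode 2 and $\gamma_j$ in mode 3. We regard $\alpha_j,\beta_j,\gamma_j$ as active only in column $j$, and $\alpha'_j$ as active in every column.

Observe the *core entries* $(\alpha_j,\beta_j,\gamma_j)$ and $(\alpha'_l,\beta_j,\gamma_j)$, for all $j$ and $l$. For each hub of column $j$, also observe the *anchor entry* obtained by substituting that hub, in its own mode, into $(\alpha_j,\beta_j,\gamma_j)$.

Pair each subject constructed so far with a new partner to form a subgroup. Let $n$ be large and even. If there are at most $c_0n$ cells, for a small absolute constant $c_0$, we have used at most $n/20$ subjects in each mode. Fill the modes with *blank* subjects, also in subgroups of two.

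The pattern $\Omega$ consists of the circuit, core and anchor entries, together with all entries that have at least two blank subjects. At most a fraction $3/400$ of the tensor is missing.

Replacing $(x,y,\lambda)$ by $(tx,t^3y,t^4\lambda)$ multiplies $L$ by $t^6$, so we give the data for $\lambda=3/2$. Let $H$ be a large power of $n$ and $K$ a large power of $H$. Define $B^\circ$ by the following table, with all other coordinates zero.

| Coordinate | Value |
|---|---|
| $\alpha_j,\alpha'_j$ in column $j$ | $K$ |
| $\beta_j,\gamma_j$ in column $j$ | $\sqrt2K$ |
| hubs of column 1 | $H$ |
| hubs of a column $j\ge2$ | $H/\sqrt2$ |
| $U_{g0},V_{g0}$ in column 1 | $1/H$ |
| center of a link, in its column | $2/H$ |
| leaves of a link, in its column | $\sqrt2/H$ |

Let $y^\circ$ be the fitted values of $B^\circ$, increased by $1/H$ on each circuit entry. On the circuit we write $y^\circ=\bar y/H$. Thus $\bar y_e$ is one plus twice the number of links containing $e$, with a further one added if $e=(o_g,U_{g0},V_{g0})$.

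These data follow the model exactly. By Lemma 2, the fit of a single circuit entry can be raised by changing one leaf. If the entry lies in no link, it is the only element of $E_g$, and we change $V_{g0}$ instead. Taking $Q=0$ gives a model tensor $\Theta$ with $\Theta_\Omega=y^\circ$ and $\|\Theta\|\lesssim1$.

## 4. Theoretical Properties

### 4.1. Structure of the Criterion

We first describe what the wires do. Fix a cell $g$, and assign a value $c_{ij}$ to each hub $i$ of each column $j\ge2$. For an entry $e$ of a link $\ell$, let $c_{\ell e}$ be the value of the hub of $e$ in the column of $\ell$. For $t\in\mathbb R^{T_g}$, define

$$
\Psi_g(c,t)=\min_{m\ge0}\Big\{\sum_\ell m_\ell+\sum_{e\in T_g}\frac{t_e^2}{D_e}\Big\},
\qquad D_e=1+\sum_{\ell\ni e}c_{\ell e}^2m_\ell .
\tag{4.1}
$$

This is the penalized cost of fitting $t$ by the links of $T_g$, where $m_\ell$ is the squared center of $\ell$.

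Let $\mathcal C$ be the set of $(c,t)$ with all $c_{ij}=2^{-1/2}$ and $t=\bar y-\pi$, where $\pi$ is a probability vector on the pair entries of $g$.

**Lemma 3.** *On a convex neighborhood of $\mathcal C$, the minimizer in (4.1) is unique, nondegenerate and analytic in $(c,t)$, and its coordinates lie in $[1,7]$. There $\Psi_g$ depends on $(t_e)_{e\in E_g}$ only through the sum of these coordinates. On $\mathcal C$, its first derivative in this sum is $2$ and its second derivative is positive. The radius of the neighborhood and all bounds are absolute constants.*

The lemma does not require the hub values to remain equal. This is why the following estimate survives perturbation.

**Proposition 1.** *The powers $H,K$ and a constant $C$ can be chosen so that the following holds for all large even $n$, every admissible system with at most $c_0n$ cells, and all data with*

$$
\|y-\Theta_\Omega\|\le n^{-C}.
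\tag{4.2}
$$

*There are finitely many maps $X$ from a neighborhood of $Z$ into $\mathbb R^N$, differing only by column permutations and signs of coordinates, with these properties.*

*(a) The set of global minimizers of $L$ is the union of the sets $X(Z)$.*

*(b) Each $X$ has a left inverse $x\mapsto\theta(x)$, and both maps have first and second derivatives $\lesssim1$. Within distance $n^{-C}$ of $X(Z)$,*

$$
L(x)-L^*\asymp\|x-X(\theta(x))\|^2+\sum f_{gg'}\big(\theta_g(x),\theta_{g'}(x)\big)^2 .
\tag{4.3}
$$

*(c) At $X(\theta)$, the three factor matrices have full column rank. The prediction at the missing entry $(\alpha_1,U_{g\mu},\gamma_1)$ is $\omega_g\theta_{g\mu}$, where $\omega_g\asymp1$ does not depend on $\theta$.*

### 4.2. Identifiability

A *design of size $n$* consists of subgroups of size two, a pattern $\Omega$ containing at least 99% of the $n^3$ entries, and a model tensor $\Theta$ with $\|\Theta\|\le n^C$. In both theorems below, $r$ is the absolute constant of Section 3.3, and $c,C>0$ are constants independent of $n$.

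**Theorem 1.** *For every large even $n$, there is a design of size $n$ with the following properties for all data satisfying (4.2). Every global minimizer satisfies Kruskal's condition. The global minimizers form a finite union of tori of dimension $k\ge cn$. Their predictions at $k$ fixed missing entries fill a $k$-dimensional box.*

Thus Proposition 4.1 of BQS cannot be repaired by allowing sign changes, or any other finite ambiguity.

### 4.3. Algorithmic Properties

We first record the general guarantee. It is a standard consequence of [1, 2, 8], and it does not need Assumption 4.1 of BQS.

**Proposition 2.** *For any pattern, subgroups, data and initial point, the iterates converge to a stationary point $x_\infty$. As $s\to\infty$,*

$$
\|x_s-x_\infty\|=O\big(s^{-1/(\bar\kappa-2)}\big),\qquad \bar\kappa=6\cdot15^{N-1},
$$

*with a constant that depends on the instance.*

For fixed rank, this exponent is at least $2^{-C'n}$. Our main result shows that it cannot be improved beyond the value of $C'$, even for almost all data.

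**Theorem 2.** *For every large even $n$, there is a design of size $n$ with the following properties for all data satisfying (4.2). There are finitely many global minimizers, and all satisfy Kruskal's condition. For each of them, $x^*$, there is a unit vector $\mathbf d$ such that the following hold whenever*

$$
0<\tau\le n^{-C},\qquad \|x_0-x^*-\tau\mathbf d\|\le\tau^2 .
$$

*(a) For every $s\ge1$,*

$$
\|x_s-x^*\|\ \ge\ \frac{\tau}{4}\,s^{-2^{-cn}} .
$$

*(b) At one fixed missing entry $e$, we have $|\hat y_e(x_s)-\hat y_e(x^*)|\ge n^{-C}\|x_s-x^*\|$ for all $s$.*

*(c) If $\tau$ is sufficiently small, then $x_s\to x^*$, but the energy seminorm $\{(x_s-x^*)'\nabla^2L(x^*)(x_s-x^*)\}^{1/2}$ does not decay geometrically.*

By (a), reaching distance $\tau/8$ takes at least $2^{2^{cn}}$ iterations. Part (c) is a counterexample to Proposition 4.3 of BQS in the norm used there. Their Corollary 4.1 assumes a positive definite Hessian and is not contradicted.

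The proof applies to any sequence that satisfies (2.2) with $\Lambda\lesssim1$. This includes cyclic alternating least squares and gradient descent with a suitable fixed step.

Both theorems apply to the statistical model $Y=\Theta+\mathcal E$. If the errors have mean zero and variance at most $n^{-2C-4}$, Markov's inequality gives (4.2) with probability at least $1-1/n$. For independent Gaussian errors of any positive variance, (4.2) has positive probability.

## 5. Discussion

At a fixed, sufficiently large rank, the worst convergence exponent of the two-step algorithm is exponentially small in $n$, whether one considers all data or almost all data. Kruskal's condition and isolation of the minimizers do not change this. Any general theorem of almost-sure uniqueness or linear convergence needs a further assumption, for example on the missing pattern.

Perturbing the penalty has a different effect from perturbing the data. If every parameter has its own generic ridge weight, all critical points are nondegenerate [6]. Our examples show that generic data cannot substitute for generic weights.

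The construction has limits. Its rank is not optimized, its missing pattern is designed, and its tensor is zero on most subjects. The initial points lie near one direction from the minimizer. The lower bound concerns parameters and predictions, while the criterion value stays close to optimal. We do not know whether the same behavior can occur at rank two or for completely observed tensors.

## Appendix

### Proof of Lemma 1

The iterates stay in the ball $\lambda\|x\|^2\le L(x_0)$. Let $S$ bound the Hessian norm on this ball. Each block subproblem is quadratic, with Hessian between $2\lambda I$ and $SI$.

If $\Delta$ is the latent-factor step, that step therefore lowers $L$ by at least $\lambda\|\Delta\|^2$. Since the best of three blocks is chosen, it also lowers $L$ by at least $\|\nabla_PL(x_s)\|^2/(6S)$. The same bounds hold for the nested-factor step from $x_s+\Delta$. Finally,

$$
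\|\nabla_QL(x_s)\|\le\|\nabla_QL(x_s+\Delta)\|+S\|\Delta\|.
$$

Combining these gives (2.2), with $\Lambda$ polynomial in $S$ and $1/\lambda$. ∎

### Proof of Lemma 2

An interior entry of a wire contains at most one main subject, and that subject is never an $o_g$. This proves the statements for column 1. It also shows that any two circuit entries share at most one subject. Indeed, different wires have disjoint new subjects, and two entries of one wire share only a center or only a hub.

By the coloring, it remains to consider one piece. Three consecutive terms of the walk $(h_l)$ are distinct. Two uses of the same triangle side are at least four steps apart. The two hubs of a piece are in the same mode, so (b) follows.

Consider an entry of the wire that is not in a link of the piece. If it contains a leaf, it is adjacent to such a link. The two facts above then show that it contains no hub and no second leaf of the piece. Otherwise its only possible active subject is a hub.

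An entry outside the wire can meet the piece only in main subjects. These all lie in $e$ or all lie in $e'$, because the first and last steps use different triangles. Hence the entry contains at most one of them. This proves (a).

For (c), two entries with the same hub share no other subject. Suppose two entries contain different hubs of the piece and share a subject. One of the hubs is new, so one of the entries is an interior entry $e_l$, and the shared subject is $z_l$ or $z_{l+1}$.

If the shared subject is new, the other entry is $e_{l-1}$ or $e_{l+1}$. If it is $z_1$, the other entry cannot contain a new hub of this wire, so it contains $h$ and equals $e_0$. The case of $z_{48}$ is symmetric. In every case the two entries form a link of the piece, and so have three active subjects. ∎

### Proof of Lemma 3

Put $R_e=t_e/D_e$. The objective in (4.1) is convex in $m$, and its stationarity equations are

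$$
\sum_{e\in\ell}c_{\ell e}^2R_e^2=1\qquad\text{for every link }\ell.
\tag{A.1}
$$

Its second derivative in a direction $\dot m$ is $2\sum_et_e^2D_e^{-3}(\sum_{\ell\ni e}c_{\ell e}^2\dot m_\ell)^2$. When all $t_e$ and $c_{\ell e}$ are nonzero, this is positive for $\dot m\ne0$, as one sees by removing the end vertices of $T_g$ one at a time.

On $\mathcal C$, the condition $R\equiv1$ reads

$$
\tfrac12\sum_{\ell\ni e}(m_\ell-4)=\pi^\circ_e-\pi_e,
\tag{A.2}
$$

where $\pi^\circ$ is the point mass at $(o_g,U_{g0},V_{g0})$. The right side has sum zero and is supported on one side of the bipartition, so (A.2) has a solution.

Cut the tree at $\ell$ and take the alternating sum over one component. This gives $|m_\ell-4|\le2$. The solution satisfies (A.1), so it is the minimizer. The implicit function theorem and compactness now give the first assertion. The constants are absolute because the trees have bounded size.

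Along a wire, (A.1) expresses $R_{e_l}^2$ as an invertible affine function of $R_{e_{l-1}}^2$. This function depends only on the directed side $(h_{l-1},h_l)$, and the reverse side gives its inverse. Each loop $A_i$ thus acts as an invertible affine map of the line.

A commutator of such maps is a translation, and translations commute. Hence the word (3.2) acts as the identity **for every choice of the hub values**. It follows that $R_{e_0}^2=R_{e_{48}}^2$. All the $R_e$ are positive near $\mathcal C$, so they take a common value $\rho$ on $E_g$.

Since $\partial\Psi_g/\partial t_e=2R_e$ and the neighborhood is convex, $\Psi_g$ depends on $(t_e)_{e\in E_g}$ only through their sum. The derivative in this sum is $2\rho$, which equals 2 on $\mathcal C$.

Finally, vary only these coordinates at a point of $\mathcal C$. By (A.1), $\dot R_e=\pm\dot\rho$ according to the bipartition. Also,

$$
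\dot t_e=D_e\dot R_e+\tfrac12\sum_{\ell\ni e}\dot m_\ell .
$$

The alternating sum gives $\sum_{E_g}\dot t_e=\dot\rho\sum_{T_g}D_e$. The second derivative is therefore $2/\sum_{T_g}D_e>0$. ∎

### Proof of Proposition 1

We take $\lambda=3/2$. We choose $H$, then $K$, and then the radius in (4.2) as a large negative power of $K$. A quantity is *small* if these choices make it at most $n^{-A}$, for any prescribed constant $A$. In this proof, $O(\cdot)$ hides absolute constants.

**Step 1: Nested factors and blank subjects.** For a constructed subject $i$ with partner $i'$,

$$
\|\mathbf p_i\|^2+\|\mathbf p_{i'}\|^2+2\|\mathbf q_i\|^2
=\tfrac23\|\mathbf b_i\|^2+3\|\mathbf q_i-\mathbf b_i/3\|^2+\|\mathbf p_{i'}\|^2 .
$$

Let $x_{\rm bl}$ collect the parameters of the blank subjects. Work in a ball of radius $O(K^3)$ that contains all global minimizers and their unit neighborhoods. There, the fitted values on entries with at least two blank subjects have norm $\lesssim\|x_{\rm bl}\|^2$. The norm of the data on these entries is at most the radius in (4.2). Hence, up to an additive constant, $L$ is the sum of

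$$
\mathcal L(B)=\sum_{\text{circuit, core, anchor}}(y_e-\hat y_e)^2+\|B\|^2
$$

and a term $\asymp\|x_{\rm bl}\|^2+\sum_i(\|\mathbf q_i-\mathbf b_i/3\|^2+\|\mathbf p_{i'}\|^2)$. Here $B$ contains only the constructed subjects. It suffices to study $\mathcal L$.

**Step 2: The core separates the columns.** Let $\mathcal L_c$ be the loss on the core entries plus the penalty on their subjects.

First consider exact interpolation of the unperturbed core, with $K=1$. Let $\mathbf s_j$ be the coordinatewise product of $\mathbf b_{\beta_j}$ and $\mathbf b_{\gamma_j}$. The constraints are

$$
\langle\mathbf b_{\alpha_j},\mathbf s_j\rangle=2,\qquad
\langle\mathbf b_{\alpha'_l},\mathbf s_j\rangle=2\delta_{lj}.
$$

The four rows indexed by $j$ therefore have total squared norm at least

$$
8\|\mathbf s_j\|^{-2}+2\|\mathbf s_j\|_1\ \ge\ 8\|\mathbf s_j\|^{-2}+2\|\mathbf s_j\|\ \ge\ 6 .
$$

Equality forces $\mathbf s_j$ to have one nonzero coordinate, of size 2. It also forces $\mathbf b_{\alpha_j}=\mathbf b_{\alpha'_j}=\mathbf s_j/2$, and $|\mathbf b_{\beta_j}|=|\mathbf b_{\gamma_j}|$ coordinatewise. The constraints then make the $\mathbf s_j$ orthogonal.

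So every interpolant of squared norm at most $6r$ is the core of $B^\circ$, up to permuting columns and negating a column in two modes. These operations preserve $\mathcal L$.

We use Łojasiewicz's inequality [5, Corollary 2.6.7]: on a compact semialgebraic set, the distance to the zero set of a continuous semialgebraic function is at most a constant times a positive power of its absolute value. Apply it to the interpolation error plus the positive part of the excess squared norm. The core has absolute size, so there is an absolute $\epsilon>0$ with the following property. If $\mathcal L_c\le6rK^2+K$, then the core rows are within $O(K^{1-\epsilon})$ of those of $B^\circ$, up to symmetry.

This applies to a minimizer of $\mathcal L_c$. At that minimizer, the anchor entries of each hub are linear in its row, with coefficient vectors close to distinct coordinate vectors times $\sqrt2K^2$ or $2K^2$. They can be fitted exactly by rows of norm $O(H)$. Setting the other circuit rows to zero gives

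$$
\min\mathcal L\le\min\mathcal L_c+O(nH^6).
$$

Now let $B$ be any global minimizer of $\mathcal L$. It satisfies $\mathcal L_c\le6rK^2+K$ and $\mathcal L-\mathcal L_c=O(nH^6)$. After applying a symmetry, its core is close to that of $B^\circ$ as above.

Let $R=y-\hat y$. Stationarity says that

$$
b_{ij}=\sum_{e\ni i}R_e\prod_{i'\in e\setminus\{i\}}b_{i'j}.
$$

Apply this in turn to the hub rows, the rows $\alpha'_l$ and the rows $\alpha_j$. For $K$ a large power of $H$, we obtain

$$
R_e=O(K^{-3/2})\ \text{ on anchor entries},\qquad
R_{(\alpha'_l,\beta_j,\gamma_j)}=\frac{\delta_{lj}+O(K^{-\epsilon})}{2K},\qquad
R_{(\alpha_j,\beta_j,\gamma_j)}=O(K^{-1}).
$$

Let $\zeta$ collect the inactive coordinates of the core rows. Every monomial of $\hat y$ has degree 0, 2 or 3 in $\zeta$. Write $\Phi_2,\Phi_3$ for the parts of degree 2 and 3. Stationarity in the direction $\zeta$ gives

$$
\|\zeta\|^2=2\langle R,\Phi_2\rangle+3\langle R,\Phi_3\rangle .
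\tag{A.3}
$$

Each term on the right is a product of two coordinates of $\zeta$ with a small coefficient. For example, the entry $(\alpha'_l,\beta_j,\gamma_j)$ in column $j'\ne j$ has coefficient a constant multiple of $R_eb_{\alpha'_lj'}$. This is $O(K^{-\epsilon})$, since $l$ cannot equal both $j$ and $j'$. Thus $\zeta=0$.

The anchor entries now show that each hub value agrees with that of $B^\circ$ up to a small relative error.

**Step 3: The circuit.** Write the hub values as $Hc_{ij}$, and the vector of all other coordinates of circuit subjects as $\eta/H$. Let $\eta^\circ$ correspond to $B^\circ$. Let $\mathbf u_g,\mathbf v_g,\mathbf w_{gg'}$ be the parts of $\eta$ in column 1 at the subjects $U,V,W$.

The terms of $H^2\mathcal L$ that involve $\eta$ are

$$
\|Hy-\Phi_c(\eta)-H^{-2}\Phi'(\eta)\|^2+\|\eta\|^2 .
$$

Here the norm is over circuit entries, $\Phi_c$ is the quadratic map formed by the monomials that contain a hub, and $\Phi'$ is cubic. Comparison with $\eta=0$ gives $\|\eta\|^2=O(n)$ at the minimizer.

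Let $\Phi_\circ$ be $\Phi_c$ at the hub values of $B^\circ$. On the ball $\|\eta\|^2=O(n)$, the last display differs by a small amount from

$$
\|\bar y-\Phi_\circ(\eta)\|^2+\|\eta\|^2
=\text{const}+\|\Phi_\circ(\eta)-\Phi_\circ(\eta^\circ)\|^2+\mathcal Q(\eta),
$$

where $\mathcal Q(\eta)=\|\eta\|^2-2\sum_e\Phi_\circ(\eta)_e$. By Lemma 2,

$$
\mathcal Q(\eta)=\sum_{\text{links}}\sum_{\text{leaves}}\Big(\eta_{\rm leaf}-\frac{\eta_{\rm center}}{\sqrt2}\Big)^2
+\sum_g\|\mathbf u_g-\mathbf v_g\|^2+\|\mathbf w\|^2+\mathcal Q' .
$$

Here $\mathcal Q'$ is a quadratic form in the inactive coordinates, with least eigenvalue at least $1-2^{-1/2}$.

Since $\mathcal Q(\eta^\circ)=0$, both $\mathcal Q(\eta)$ and $\Phi_\circ(\eta)-\Phi_\circ(\eta^\circ)$ are small at the minimizer. Hence $\mathbf w$, each $\mathbf u_g-\mathbf v_g$, and $HR_e-1$ on the circuit are small. Moreover, (A.2) holds up to a small error, with $m_\ell=\eta_{\rm center}^2$ and $\pi=(u_{g\mu}^2)_\mu$. Its alternating sum shows that $\|\mathbf u_g\|-1$ is small.

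Apply (A.3) to the inactive circuit coordinates, as Lemma 2(a) permits. By Lemma 2(c), its right side is at most $(2^{-1/2}+\text{small})\|\zeta\|^2$. These coordinates also vanish.

Now let $\zeta$ contain all inactive coordinates. The polynomial $\mathcal L$ has no term linear in $\zeta$. At each global minimizer, the bounds just proved show that its quadratic part satisfies

$$
\|\zeta\|^2-2\langle R,\Phi_2\rangle\ge\|\zeta\|^2/4 .
$$

On an inverse-polynomial neighborhood, setting $\zeta$ to zero therefore lowers $\mathcal L$ by an amount $\asymp\|\zeta\|^2$.

**Step 4: Eliminating the wires.** Set the inactive coordinates to zero. Each leaf, and each coordinate of a row $\alpha'_l$, then affects only one entry. Eliminate them using

$$
\min_{\mathbf z}\{(t-\langle\mathbf a,\mathbf z\rangle)^2+\|\mathbf z\|^2\}=\frac{t^2}{1+\|\mathbf a\|^2}.
$$

On each tree this leaves the objective in (4.1), where $t_e$ is $Hy_e$ minus the scaled contribution of column 1. By Step 3, $(c,t)$ lies in the neighborhood of Lemma 3. We can therefore eliminate the centers as well, for each choice of their signs.

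Let $\xi$ collect the logarithms of the hub values and of $b_{\alpha_jj},b_{\beta_jj},b_{\gamma_jj}$. The remaining criterion, multiplied by $H^2$, is

$$
H^2\mathcal A(\xi)+\|\mathbf u\|^2+\|\mathbf v\|^2+\|\mathbf w\|^2+\sum_g\psi_g(\xi,F_g),
\tag{A.4}
$$

where

$$
F_g=c_{o_g1}\langle\mathbf u_g,\mathbf v_g\rangle
+H^{-2}\sum_{g'}\langle\mathbf w_{gg'},M_{gg'}(\mathbf u_g,\mathbf v_{g'})\rangle .
$$

In the region found in Steps 2 and 3, Lemma 3 shows that $\partial_F\psi_g+2$ is small. It also shows that $\partial_F^2\psi_g$ is bounded below by a positive absolute constant.

The function $\mathcal A$ is a sum of three kinds of terms:

- penalties $\exp(2\xi_i)$, one for each coordinate of $\xi$;
- losses $(y_e-\exp z)^2$, with $z$ linear in $\xi$ and $\exp z>y_e/2$;
- terms $y_e^2/(1+\exp z)$, with $z$ linear in $\xi$ and $z>0$.

All are convex in this region, and the penalties give $\nabla^2\mathcal A\succeq H^2I$.

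**Step 5: The minimizers.** Take any $\theta\in Z$. At a global minimizer, replace $(\mathbf u_g,\mathbf v_g,\mathbf w_{gg'})$ by

$$
\big(\|\mathbf u_g\|\theta_g,\ \|\mathbf v_g\|\theta_g,\ \|\mathbf w_{gg'}\|M_{gg'}(\theta_g,\theta_{g'})\big).
$$

The new point is still in the domain of Lemma 3. By (3.1), all norms are unchanged and no $F_g$ decreases. Since each $\psi_g$ is strictly decreasing in $F_g$, the new point is also a minimizer and every $F_g$ is unchanged.

At the new point $M_{gg'}\ne0$, so stationarity in $\mathbf w_{gg'}$ gives $\|\mathbf w_{gg'}\|=(1+\text{small})H^{-2}>0$. Equality in the bounds on the $F_g$ then shows that the original minimizer already had the displayed form, for some point of $Z$.

Near such a point, write $\mathbf u_g=a_g\theta_g$ and $\mathbf v_g=a'_g\theta'_g$, with unit vectors $\theta_g,\theta'_g$. Let $w_{gg'}$ be the scalar component of $\mathbf w_{gg'}$ along $M_{gg'}(\theta_g,\theta'_{g'})$, and let $\mathbf w^\perp$ collect the remaining components. Define

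$$
\delta_g=1-\langle\theta_g,\theta'_g\rangle,\qquad
\delta_{gg'}=1-\{1-f_{gg'}(\theta_g,\theta'_{g'})^2\}^{1/2}.
$$

Then

$$
F_g=c_{o_g1}a_ga'_g(1-\delta_g)+H^{-2}\sum_{g'}w_{gg'}a_ga'_{g'}(1-\delta_{gg'}).
$$

So (A.4) has the form $\mathcal G(\chi,\delta)+\|\mathbf w^\perp\|^2$, where $\chi=(\xi,a,a',w)$.

We claim that $\mathcal G(\cdot,0)$ is strongly convex on a small box containing the values of $\chi$ at all the minimizers.

- Up to small errors, its Hessian block in $(a_g,a'_g)$ has eigenvalues $4$ and $2\partial_F^2\psi_g$, and its block in $w$ is $2I$.
- The couplings among these blocks are small.
- The block in $\xi$ is at least $(H^4-O(n))I$, and its couplings to the others are $O(n)$.

This proves the claim. All minimizers therefore share one value $\chi^*$. Conversely, $\chi^*$ and any $\theta\in Z$ give a minimizer.

Near $\chi^*$ we have $w_{gg'}\asymp1$, so each partial derivative of $\mathcal G$ in $\delta$ is positive and $\asymp1$. On an inverse-polynomial neighborhood, (A.4) thus exceeds its minimum by

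$$
\asymp\ \|\chi-\chi^*\|^2+\|\mathbf w^\perp\|^2+\|\theta-\theta'\|^2+\sum f_{gg'}(\theta_g,\theta_{g'})^2 .
$$

Define $X(\theta)$ by taking $\chi=\chi^*$, $\mathbf w^\perp=0$ and $\theta'=\theta$, with all eliminated variables at their optimal values. The signs of the centers and the symmetries in Step 2 give the finitely many maps $X$.

We have made a bounded number of eliminations. Each contributes a term $\asymp$ the squared distance of the eliminated variables from their optimal values, and those values have first and second derivatives $\lesssim1$. Adding the contributions proves (a) and (b).

For (c), the rows $\alpha_j$ form a nonsingular diagonal matrix, and so do the rows $\beta_j$ and the rows $\gamma_j$. The stated prediction is $b_{\alpha_11}b_{\gamma_11}a_g\theta_{g\mu}/H$. ∎

### Proof of Theorem 1

Take $k=\lfloor c_0n/2\rfloor$ pairs of two-dimensional cells $a^l,b^l$. Put the determinant form on both ordered pairs $(a^l,b^l)$ and $(b^l,a^l)$. This system is admissible, and

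$$
Z=\{b^l=\pm a^l\text{ for all }l\}
$$

is a finite union of $k$-tori. The coordinates $a^1_1,\dots,a^k_1$ range over $[-1,1]^k$. Proposition 1 gives all the assertions. ∎

### Proof of Proposition 2

We use the following theorem of D'Acunto and Kurdyka [8]. Near a critical point $\bar x$ of a real polynomial $L$ of degree at most $D\ge2$ in $N$ variables,

$$
\|\nabla L(x)\|\ge c'|L(x)-L(\bar x)|^{1-1/\bar\kappa},\qquad\bar\kappa=D(3D-3)^{N-1},
\tag{A.5}
$$

for some $c'>0$. Here $D=6$.

By (2.2), the bounded sequence $x_s$ has a stationary cluster point $\bar x$. Put $G_s=L(x_s)-L(\bar x)$. Near $\bar x$, (2.2), (A.5) and concavity give, for some $c''>0$,

$$
G_s^{1/\bar\kappa}-G_{s+1}^{1/\bar\kappa}\ge c''\|x_{s+1}-x_s\|,\qquad
G_s-G_{s+1}\ge c''G_s^{2-2/\bar\kappa}.
$$

The first inequality keeps the sequence near $\bar x$ and gives $\|x_s-\bar x\|=O(G_s^{1/\bar\kappa})$. The second gives $G_s=O(s^{-\bar\kappa/(\bar\kappa-2)})$. ∎

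### Proof of Theorem 2

**Step 1: The system.** Let $k=\lfloor c_0n/3\rfloor$. Take cells $a^l\in\mathbb R^2$ and $b^l\in\mathbb R^3$ for $1\le l\le k$, and one scalar cell $z$. With the first argument written first, the forms are

$$
a^l_0b^l_1-a^l_1b^l_0,\qquad
b^l_2a^l_0-b^l_1a^l_1,\qquad
b^l_0a^{l+1}_1-b^l_2a^{l+1}_0\ \ (l<k),\qquad
b^k_2z .
$$

The first two vanish exactly when $b^l$ is proportional to $((a^l_0)^2,a^l_0a^l_1,(a^l_1)^2)$. The third then makes $a^{l+1}$ proportional to $((a^l_0)^2,(a^l_1)^2)$. The last forces every $a^l_1$ to vanish.

Thus $Z$ is finite and nonempty, and the system is admissible. By Proposition 1, there are finitely many minimizers, all satisfying Kruskal's condition. Fix one of them, $x^*$.

Near the corresponding point of $Z$, use the coordinates $t_l=a^l_1/a^l_0$, $t'_l=b^l_1/b^l_0$ and $t''_l=b^l_2/b^l_0$. Up to factors close to $\pm1$, the forms are

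$$
t'_l-t_l,\qquad t''_l-t'_lt_l,\qquad t_{l+1}-t''_l,\qquad t''_k .
$$

Let $\theta^t$ be the point with $t_l=t'_l=t^{2^{l-1}}$ and $t''_l=t^{2^l}$. Squaring is a contraction on $[-1/4,1/4]$, so errors in this recursion are not amplified. The squares of all forms but the last therefore sum to $\asymp\|\theta-\theta^{t_1}\|^2$. The last form differs from $t_1^{2^k}$ by $O(\|\theta-\theta^{t_1}\|)$.

Put $\kappa=2^{k+1}$, $\Gamma(t)=X(\theta^t)$ and $t(x)=t_1(\theta(x))$. Then (4.3) becomes

$$
L(x)-L^*\asymp\|x-\Gamma(t(x))\|^2+t(x)^\kappa .
\tag{A.6}
$$

**Step 2: Two local inequalities.** Let $\pi$ be the derivative of $t(x)$ at $x^*$, so that $\pi(\Gamma'(0))=1$. The second-order terms in (A.6) give

$$
\mathbf h'\nabla^2L(x^*)\mathbf h\asymp\|\mathbf h-\pi(\mathbf h)\Gamma'(0)\|^2 .
$$

Thus the kernel of the Hessian is spanned by $\mathbf d=\Gamma'(0)/\|\Gamma'(0)\|$. The third derivatives of $L$ are $\lesssim1$. On an inverse-polynomial ball, $L$ is therefore strongly convex along $\ker\pi$, with inverse-polynomial modulus.

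Given $x$ in a smaller such ball, choose $t$ with $\pi(x-\Gamma(t))=0$ and $|t|\lesssim\|x-x^*\|$. Strong convexity gives $L(x)-L(\Gamma(t))\lesssim\|\nabla L(x)\|^2$.

Together with (A.6), this yields $\Lambda$ with $100\le\Lambda\lesssim1$ such that, whenever $\|x-x^*\|\le1/\Lambda$,

$$
\big(\|x-x^*\|/\Lambda\big)^\kappa\ \le\ L(x)-L^*\ \le\ \Lambda\|\nabla L(x)\|^2+\big(\Lambda\|x-x^*\|\big)^\kappa .
\tag{A.7}
$$

Write $G_s=L(x_s)-L^*$ and $D_s=\|x_s-x^*\|$. Enlarge $\Lambda$ so that (2.2) holds and $G_0\le\Lambda D_0^3$ for the stated initial points. The latter follows from Taylor's formula, since $\mathbf d$ is in the kernel of the Hessian. Assume $\tau\le\Lambda^{-20}$, and note that $0.9\tau\le D_0\le1.1\tau$.

**Step 3: Slow times.** Call a time $s$ *slow* if $G_s\le2(\Lambda D_s)^\kappa$. Suppose that $a$ is zero or slow, that $D_a\le\Lambda^3\tau$, and that no time strictly between $a$ and $s>a$ is slow. We claim that

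$$
\|x_s-x_a\|\le D_a/10 .
\tag{A.8}
$$

In either case $G_a\le\Lambda^{-8}D_a^2$. At an intermediate time $i$, (A.7) gives $\|\nabla L(x_i)\|^2\ge G_i/(2\Lambda)$. By (2.2),

$$
G_{i+1}\le\big(1-1/(2\Lambda^2)\big)G_i .
$$

Each step has length at most $(\Lambda G_i)^{1/2}$. The total length is thus at most

$$
(1+4\Lambda^2)(\Lambda G_a)^{1/2}\le D_a/10 .
$$

By induction, the same bound keeps these iterates in the domain of (A.7). This proves (A.8).

There is a first slow time. Otherwise $G_s$ would tend to zero while $D_s\ge0.9D_0$, and late times would be slow. Up to the first slow time, $D_s\le1.21\tau$ by (A.8). From then on, $G_s\le(2\Lambda\tau)^\kappa$. Every step has length at most $\tau$, so (A.7) and induction give

$$
D_s\le2\Lambda^2\tau\qquad\text{for all }s.
$$

Thus (A.8) applies at every slow time. In particular, $D_s>0$ for all $s$.

**Step 4: Proof of (a).** Fix $s\ge1$ and put $\varepsilon=D_s$. We may assume $\varepsilon<\tau/4$. Let $T\le s$ be the first time with $D_T\le2\varepsilon$. Let $a<T$ be the last time that is zero or slow. By (A.8),

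$$
2\varepsilon<D_a\le D_T/0.9\le3\varepsilon<D_0 .
$$

Hence $a\ne0$, and $a$ is slow. The Cauchy–Schwarz inequality and (2.2) give

$$
\varepsilon^2\le\|x_s-x_a\|^2\le s\Lambda G_a\le2s\Lambda(3\Lambda\varepsilon)^\kappa .
$$

Since $\kappa\ge4$, it follows that $\varepsilon\ge\Lambda^{-4}s^{-1/(\kappa-2)}$. Now $\Lambda^{-4}\ge\tau/4$ and $\kappa-2\ge2^k\ge2^{cn}$, which proves (a).

**Step 5: Proof of (b) and (c).** If $a$ is zero or slow, then $G_a\lesssim\tau D_a^2$. By (A.8) and monotonicity, $G_s\lesssim\tau D_s^2$ for all $s$. Then (A.6) gives

$$
\|x_s-\Gamma(t(x_s))\|\lesssim\tau^{1/2}D_s .
$$

For $\tau\le n^{-C}$ with $C$ large, this implies $|t(x_s)|\asymp D_s$.

Let $e=(\alpha_1,U_{g1},\gamma_1)$, where $g$ is the cell $a^1$. By Proposition 1(c), $\hat y_e(x^*)=0$ and $|\hat y_e(\Gamma(t))|\asymp|t|$. The gradient of $\hat y_e$ is $\lesssim1$, so (b) follows after enlarging $C$.

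By (A.5) and (A.7), $x^*$ is an isolated stationary point. The iterates stay within $2\Lambda^2\tau$ of it, so Proposition 2 gives $x_s\to x^*$ for sufficiently small $\tau$.

Suppose the energy seminorm decayed geometrically. Then so would the distance from $x_s$ to the line $x^*+\mathbb R\mathbf d$. On this line, $L-L^*$ is a nonzero, nonnegative polynomial of degree at most six. By (a), geometrically small errors are negligible compared with $D_s^6$, so $\liminf G_s/D_s^6>0$.

Since $\kappa>6$ and $D_s\to0$, there would be a last slow time $a$. Then (A.8) would give $D_s\ge0.9D_a>0$ for all later $s$, a contradiction. ∎
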